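# Eliminating Expectation Constraints along the Karush-Kuhn-Tucker Solution Path of a Stochastic Nonlinear Program

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the linear independence constraint qualification and the strong second-order sufficient condition, a stochastic nonlinear program has a solution path over nearby probability measures. We ask how many variables a stochastic program with only deterministic constraints needs in order to reproduce this path exactly. The new program must have a continuous objective and a continuous path of minimizers. Let the original data be smooth, with $n$ variables and $1\le p<n$ active constraints. Suppose that the measure can move the constraint values freely, and can move the Taylor coefficients of the objective up to order $k\ge2$ freely without changing the constraints. Then at least $n+\binom{n+k}{k}-\binom{p+k}{k}-\binom{n-p+k}{k}+1$ variables are needed, and a polynomial program attains this number. For generic data on $N$ scenarios, with $n$ and $p$ fixed, at least $(\frac{p}{p+1}-o(1))N$ variables are needed. The bound rises to $(1-o(1))N$ if the new objective and path are Lipschitz continuous, while $N-1$ variables always suffice.

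**Keywords** Stochastic nonlinear programming; expectation constraints; solution path; exact reformulation; elicitation complexity

**MR(2020) Subject Classification** 90C15; 90C31

## 1. Introduction

Let $P$ be a probability measure on a set $\Xi$. We study the program

$$\min_{x\in\Re^n}\ f(x,P)\quad\text{s.t.}\quad g(x,P)\le0,\tag{1.1}$$

where $f(x,P):=\int_\Xi F(x,\xi)\,\mathrm dP(\xi)\in\Re$ and $g(x,P):=\int_\Xi G(x,\xi)\,\mathrm dP(\xi)\in\Re^p$. Suppose that the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition hold at a local minimizer. Zhang, Gao and Guo [1], building on Robinson [2], showed that the Karush-Kuhn-Tucker (KKT) pair then extends to a path $Q\mapsto(x(Q),\lambda(Q))$ over the measures $Q$ near $P$.

There are two familiar ways of removing the constraints. The Lagrangian is linear in $Q$, but it leads to a saddle point. An exact penalty function leads to a minimum, but it is not linear in $Q$. To have both properties, we would need a program

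$$\min_{z\in Z}\ \int_\Xi S(z,\xi)\,\mathrm dQ(\xi),\qquad Z\subset\Re^m,\tag{1.2}$$

and a mapping $\psi$ that sends its minimizers to $x(Q)$, with $Z$, $S$ and $\psi$ independent of $Q$. How large must $m$ be?

The earlier results closest to this question are the following.

- Rockafellar and Uryasev [3] turned a conditional value-at-risk objective into an expectation by adding one variable.
- The least $m$ for a general functional of $Q$ is called its elicitation complexity [4, 5]. Frongillo and Kash [5] showed that recovering the optimal value of a program like (1.2) costs at most one more variable.
- Finocchiaro, Frongillo and Waggoner [6] obtained lower bounds for convex $S$ from the affine subspaces contained in level sets. Here such bounds cannot exceed $n+p$, because $n+p$ linear equations in $Q$ keep the KKT pair fixed.
- For smooth $S$ without auxiliary variables, symmetry of the Hessian restricts which systems of moment equations come from a minimization; see Osband [7] and [8, 9].
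- Jia [10] found an unbounded gap between the number of equations and the number of variables. In a finite-outcome model, the $k$th central moment needs exactly $k$ variables when the loss and the minimizer are $C^1$.

To our knowledge, the question has not been raised for (1.1). Under the assumptions of Section 3, the answer depends on how many Taylor coefficients of the data the measure can move. Theorem 3.7 gives the best possible bound when the objective can be moved separately from the constraints. Theorem 3.9 treats coupled data and shows that, for generic data on $N$ scenarios, $m$ grows linearly in $N$. The bounds need no differentiability or convexity of $S$ and no condition on $Z$ or $\psi$.

Our proofs use two ideas from smooth settings. One is the symmetry argument of [7, 8]. The other is prolongation: derivatives of a higher fundamental form of a submanifold belong to the preceding form [11]. Section 2 proves versions of both for convex functions that are only once differentiable. Section 3 applies them to the optimal value of (1.2), and Section 4 lists what remains open.

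Below, "smooth" means $C^\infty$, $\mathbf B(x,\delta)$ is a closed ball and $\mathbf B$ is the closed unit ball. We write $\partial_e$ for the derivative in the direction $e$ and $\operatorname{ran}A$ for the range of a matrix. A form is a homogeneous polynomial.

## 2. Results on faces of convex functions

Let $\Omega\subset\Re^d$ be a closed ball. Let $\phi$ be convex and $C^1$ on an open convex neighbourhood of $\Omega$, and put $s:=\nabla\phi$. Define the face of $q\in\Omega$ and its direction space by

$$\mathcal E(q):=\{q'\in\Omega:s(q')=s(q)\},\qquad\mathcal N(q):=\operatorname{span}(\mathcal E(q)-q).$$

The face is compact and convex, since it is the set of minimizers of $\phi-\langle s(q),\cdot\rangle$ on $\Omega$. A segment on which $\phi$ is affine lies in one face.

Fix finitely many continuous fields of subspaces $q\mapsto K(q)$, each of constant dimension, including $K\equiv\Re^d$. The mappings

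$$\mathcal E_K(q):=(\mathcal E(q)-q)\cap K(q)$$

have nonempty values and compact graphs. By Fort's theorem [12], such mappings are continuous in the Hausdorff distance on a residual set. We call $q\in\operatorname{int}\Omega$ *regular* if all of them are continuous at $q$. Regular points are dense.

**Lemma 2.1** *Let $q$ be regular.*

*(i) The point $q$ lies in the relative interior of $\mathcal E(q)$. Hence $\mathcal E_K(q)$ is a neighbourhood of $0$ in $\mathcal N(q)\cap K(q)$.*

*(ii) If $s$ is constant on the fibres of a continuous mapping $z:\Omega\to\Re^m$, then $m\ge d-\dim\mathcal N(q)$.*

*(iii) Let $U$ be a subspace with $U\cap\mathcal N(q)=\{0\}$, and let $\omega\in\Re^d$. There are points $q_t\in q+U$, tending to $q$ as $t\downarrow0$, such that the linear functional $\Delta_t:=s(q_t)-s(q)$ equals $t\omega$ on $U$ and is $o(t)$ on $\mathcal N(q)$.*

**Proof** (i) Let $v\in\mathcal E(q)-q$ and $\eta>0$. For $c$ in a small ball $\mathbf B(q,\delta)$, the convex set $\Phi(c):=(\mathcal E(c)-c)\cap\mathbf B(v,\eta)$ is nonempty, and $\Phi$ has a closed graph. Choose $t\in(0,1)$ with $t(\|v\|+\eta)\le\delta$. Kakutani's theorem gives $c=q-tv'$ with $v'\in\Phi(c)$. Then $q=c+tv'\in\mathcal E(c)$, so $c\in\mathcal E(q)$. Letting $\eta\to0$ shows that $-v$ is tangent to $\mathcal E(q)$ at $q$. The tangent cone is therefore all of $\mathcal N(q)$, which proves (i).

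(ii) Otherwise the Borsuk-Ulam theorem gives a small nonzero $v\in\mathcal N(q)^\perp$ with $z(q+v)=z(q-v)$. The face containing $q\pm v$ contains $q$, so $v\in\mathcal N(q)$. This is a contradiction.

(iii) Let $q_t$ minimize $\phi-\langle s(q)+t\omega,\cdot\rangle$ on $\Omega\cap(q+U)$. For $t=0$ the only minimizer is $q$. Hence $q_t\to q$, and $\Delta_t-t\omega\perp U$ for small $t$. For all small $u\in\mathcal N(q)$ we have $s(q+u)=s(q)$, so monotonicity of $s$ gives

$$\langle\Delta_t,u\rangle\le\langle\Delta_t,q_t-q\rangle=t\langle\omega,q_t-q\rangle=o(t).\qquad\square$$

Now let $w:\Omega\to\Re^l$ be a smooth submersion, where $l=0$ is allowed. Suppose that one of the fixed fields has the form $K(w(q))$, with $K(\cdot)$ smooth, and that

$$w\text{ is constant on }\Omega\cap\big(q+K(w(q))\big)\text{ for every }q\in\Omega.\tag{2.1}$$

Let $q_0$ be regular, $w_0:=w(q_0)$ and $s_0:=s(q_0)$. Near $w_0$, choose smooth matrices $A(w)$ and $V(w)$ whose columns together form a basis of $K(w)$, with $\operatorname{ran}V(w_0)=\mathcal N(q_0)\cap K(w_0)$. Define

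$$M(c,\omega):=\operatorname{argmin}\{\phi(q)-\langle\omega,q\rangle:q\in\Omega,\ q-c\in\operatorname{ran}A(w(c))\}.$$

We have $M(q_0,s_0)=\{q_0\}$. Comparison with the feasible point $c$ shows that $M(c,\omega)\to\{q_0\}$ as $(c,\omega)\to(q_0,s_0)$. So, for $(c,\omega)$ near $(q_0,s_0)$, the minimizers are interior and are characterized by $A(w(c))^T(s(q)-\omega)=0$.

Since $\phi$ is affine on $M(c,\omega)$, the gradient takes a single value $\hat s(c,\omega)$ there. The characterization shows that $M$ has a closed graph, so $\hat s$ is continuous. Also $c\in M(c,s(c))$.

**Lemma 2.2** *The following hold for $(c,\omega)$ near $(q_0,s_0)$.*

*(i) The vector $V(w(c))^T\hat s(c,\omega)$ depends only on $w(c)$ and $\omega$. We denote it by $\tau(w(c),\omega)$.*

*(ii) For fixed $c$, $\tau(w,s(c))=V(w)^Ts(c)+o(\|w-w(c)\|)$, with no remainder at $w=w(c)$.*

*(iii) For every $\eta>0$ and all $(w,\omega,\omega')$ close enough to $(w_0,s_0,s_0)$,*

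$$\|\tau(w,\omega)-\tau(w,\omega')\|\le\eta\|A(w)^T(\omega-\omega')\|.$$

**Proof** Write the elements of $\mathcal E_K(q)$ as $Aa+Vb$, with $A$ and $V$ evaluated at $w(q)$. As $q\to q_0$, these convex sets converge to a neighbourhood of $0$ in the subspace $a=0$. Hence there are $\delta>0$ and $\epsilon(q)\to0$ such that every $b$ with $\|b\|\le\delta$ occurs together with some $a$ satisfying $\|a\|\le\epsilon(q)$.

For $q'\in\Omega$ and $\Delta:=s(q)-s(q')$, monotonicity gives $\langle\Delta,q+Aa+Vb-q'\rangle\ge0$. Choosing $b$ opposite to $V^T\Delta$ yields

$$\delta\|V^T\Delta\|\le\langle\Delta,q-q'\rangle+\epsilon(q)\|A^T\Delta\|.\tag{2.2}$$

(i) Take $q\in M(c,\omega)$ and $q'\in M(c',\omega)$ with $w(c)=w(c')$. By (2.1), $w(q)=w(c)$, so $A^T\Delta=0$. The right side of (2.2) is then $\langle\Delta,c-c'\rangle$, which is $o(\|c-c'\|)$ because $\hat s$ is continuous. Thus $V^T\hat s(\cdot,\omega)$ has zero differential along the fibres of $w$. These fibres are connected in a suitable chart.

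(ii) Take $q\in M(c',s(c))$ and $q'=c$. Again $A^T\Delta=0$, and the right side of (2.2) is $\langle\Delta,c'-c\rangle=o(\|c'-c\|)$. Since $w$ is a submersion, any value near $w(c)$ is attained at some $c'$ with $\|c'-c\|=O(\|w(c')-w(c)\|)$.

(iii) Take $q\in M(c,\omega)$ and $q'\in M(c,\omega')$, with $c$ near $q_0$ in the required fibre. Then $A^T\Delta=A^T(\omega-\omega')$ and $q-q'=Aa'$ with $a'\to0$. Apply (2.2). $\square$

The next result is the prolongation property.

**Proposition 2.3** *Let $K'\supset K(w_0)$ be a subspace such that $w$ is constant on $\Omega\cap(q_0+K')$. Assume that $\partial_ev(w_0)\in K'$ for every $e\in\Re^l$ and every smooth section $v(w)\in K(w)$. Then every such section with $v(w_0)\in\mathcal N(q_0)$ satisfies*

$$\partial_ev(w_0)\in\mathcal N(q_0)+K(w_0).$$

**Proof** Let $\omega\perp\mathcal N(q_0)+K(w_0)$. Choose a complement $U$ of $\mathcal N(q_0)\cap K'$ in $K'$ that contains $\operatorname{ran}A(w_0)$. Take $q_t$ and $\Delta_t$ from Lemma 2.1(iii). Then

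$$w(q_t)=w_0,\qquad A(w_0)^T\Delta_t=0,\qquad\Delta_t=t\omega+o(t)\ \text{ on }K'.$$

Fix $\eta>0$ and then a small $t>0$. Lemma 2.2(ii) at $c=q_t$ and at $c=q_0$, together with Lemma 2.2(iii), gives

$$\|V(w)^T\Delta_t\|\le\eta\|A(w)^T\Delta_t\|+o(\|w-w_0\|).$$

In particular $V(w_0)^T\Delta_t=0$. Put $w=w_0+he$, divide by $h$ and let $h\downarrow0$ to get

$$\|\partial_eV(w_0)^T\Delta_t\|\le\eta\|\partial_eA(w_0)^T\Delta_t\|.$$

The columns of both derivatives lie in $K'$. Dividing by $t$, letting $t\to0$ and then $\eta\to0$, we obtain $\partial_eV(w_0)^T\omega=0$.

Finally, write $v=Aa+Vb$ with smooth coefficients. Since $a(w_0)=0$, we have $\partial_ev(w_0)\in\partial_eV(w_0)b(w_0)+K(w_0)$. This set is orthogonal to every such $\omega$. $\square$

For a constant field $K$ we take $l=0$. Then $M(c,\omega)$ depends on $\omega$ only through $\sigma:=A^T\omega$, and $\tau$ is a function of $\sigma$ alone. With $\sigma_0:=A^Ts_0$, Lemma 2.2 gives

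$$V^Ts(q)=\tau(A^Ts(q))\ \text{ near }q_0,\qquad\|\tau(\sigma)-\tau(\sigma')\|=o(\|\sigma-\sigma'\|)\ \text{ as }\sigma,\sigma'\to\sigma_0.\tag{2.3}$$

**Proposition 2.4** *Let $K$ be a constant field among those fixed, and put $\mathcal N_K(q):=\mathcal N(q)\cap K$. Let $\mathcal R$ be the set of points maximizing $\dim\mathcal N_K$ among the regular points, and let $q_0\in\mathcal R$. Then $\mathcal R$ contains all regular points near $q_0$. Moreover, for $c$ near $q_0$ there is $\hat q(c)\in c+K$, tending to $q_0$ as $c\to q_0$, such that*

$$\mathcal N_K(q)\to\mathcal N_K(q_0)\quad\text{as }q\to\hat q(c)\text{ through regular points.}$$

**Proof** For $q$ near $q_0$, the set $\mathcal E_K(q)$ contains vectors close to a basis of $\mathcal N_K(q_0)$. If $q$ is regular, maximality shows that these vectors span $\mathcal N_K(q)$. So $q\in\mathcal R$ and $\mathcal N(q)\cap\operatorname{ran}A=\{0\}$.

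Choose $\hat q(c)\in M(c,s_0)$, so that $A^Ts(\hat q(c))=\sigma_0$. Let $q$ be regular and near $\hat q(c)$. Put $\sigma=A^Ts(q)$ and let $u=Aa+Vb\in\mathcal N_K(q)$. Lemma 2.1(iii), with $U=\operatorname{ran}A$ and $A^T\omega=a$, gives

$$o(t)=\langle\Delta_t,u\rangle=t\|a\|^2+\langle b,\tau(\sigma+ta)-\tau(\sigma)\rangle.$$

By (2.3), $\|a\|\le\eta(q)\|b\|$, where $\eta(q)\to0$ as $q\to\hat q(c)$. Since the dimensions agree, $\mathcal N_K(q)\to\operatorname{ran}V$. $\square$

The last result of this section replaces symmetry of the Hessian.

**Proposition 2.5** *Let $x:\Omega\to\Re^n$ be a smooth submersion that is constant on faces, and let $q_0$ be regular. Arbitrarily near $q_0$ there is a point $q$, with a symmetric matrix $\Pi\succeq0$, such that $R:=\Pi\,Dx(q)^T$ is nonzero and*

$$D^2x(q)[v,\cdot]\,R\ \text{ is a symmetric }n\times n\text{ matrix for every }v\in\mathcal N(q).\tag{2.4}$$

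*If $s$ is Lipschitz continuous, we can also require $Dx(q)R\succ0$.*

**Proof** Take $K=\Re^d$ and orthonormal coordinates $q=(a,b)\in\Re^r\times\Re^{d-r}$ in which $q_0=0$ and $\mathcal N(q_0)=\{a=0\}$. For $(\sigma,b)$ near $(\sigma_0,0)$ put

$$\rho_b(\sigma):=\max\{\langle\sigma,a\rangle-\phi(a,b):(a,b)\in\Omega\}.$$

The set of maximizers is $\partial\rho_b(\sigma)$. By (2.3), all the corresponding points $(a,b)$ lie in the one face on which $s=(\sigma,\tau(\sigma))$. Conversely, every point of that face with small $b$ is such a maximizer. Therefore

$$\rho_b=\rho_0-\langle b,\tau\rangle,\qquad\rho_b+\rho_{-b}=2\rho_0.\tag{2.5}$$

Let $X(\sigma)$ be the value of $x$ on this face. The mapping $X$ is continuous. It is not constant on any neighbourhood of $\sigma_0$, because $x(q)=X(A^Ts(q))$ near $q_0$.

If $\rho_0$ is differentiable at $\sigma$, then by (2.5) so is every $\rho_b$. In that case $q_b:=(\nabla\rho_b(\sigma),b)$ is an affine parametrization of the face near $b=0$.

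We use three standard facts.

- The gradient of a convex function on $\Re^r$ has locally bounded variation, and its derivative is a positive semidefinite matrix of measures [13].
- The nondifferentiability set of a convex function has $\sigma$-finite $(r-1)$-dimensional Hausdorff measure [14]. The diffuse part $\widetilde D$ of the derivative of a $BV$ function, that is, the derivative without its jump part, vanishes on such sets [15, Proposition 3.92].
- For $h\in C^1$ and bounded $u\in BV$, $\widetilde D(h\circ u)=Dh(\tilde u)\widetilde Du$, where $\tilde u$ is the approximate limit of $u$ [15, Theorem 3.96].

Let $\mu$ be the trace of $\widetilde D\nabla\rho_0$. By (2.5), $\widetilde D\nabla\rho_b=\Pi_b\mu$ with $\Pi_b\succeq0$. Put $\Phi_b:=D_ax(q_b)$. Since $X=x(\nabla\rho_b,b)$ almost everywhere and $X$ has no jumps,

$$DX=\Phi_b\Pi_b\,\mu\quad\text{for each }b.$$

Thus, for $\mu$-almost every $\sigma$, the function $\rho_0$ is differentiable at $\sigma$ and $\Phi_b\Pi_b=\Phi_0\Pi_0$ for all small rational $b$. At such a point,

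$$\Phi_b\Pi_0\Phi_0^T=\Phi_b\Pi_b\Phi_b^T$$

is symmetric. By continuity the left side is symmetric for all small $b$. Differentiating it at $b=0$ gives (2.4), with $q=(\nabla\rho_0(\sigma),0)$ and $\Pi=\operatorname{diag}(\Pi_0,0)$. Since $X$ is not locally constant at $\sigma_0$, we can choose $\sigma$ arbitrarily near $\sigma_0$ with $\Phi_0\Pi_0\ne0$.

If $s$ has Lipschitz constant $L_0$, then $\|\sigma-\sigma'\|\le L_0\|\nabla\rho_0(\sigma)-\nabla\rho_0(\sigma')\|$. The Alexandrov Hessian of $\rho_0$, which is the Lebesgue density of $D\nabla\rho_0$ [13], is then positive definite almost everywhere. So we can choose $\sigma$ with $\Pi_0\succ0$. The matrix $\Phi_0$ has rank $n$, because $\mathcal N(q)\subset\ker Dx(q)$ is complementary to the $a$-space. Hence $Dx(q)R=\Phi_0\Pi_0\Phi_0^T\succ0$. $\square$

## 3. The number of variables of a reformulation

We return to (1.1). Write $y=(x,\lambda)$ and $L(Q,y):=f(x,Q)+\langle\lambda,g(x,Q)\rangle$, also for signed measures $Q$. Let $\mathcal D$ be the space of signed measures $\chi P$ with $\chi\in L^\infty(P)$ and $\int\chi\,\mathrm dP=0$, normed by $\|\chi\|_\infty$. For $0<\delta<1$ put

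$$\mathcal U(P,\delta):=\{P+v:v\in\mathcal D,\ \|v\|<\delta\}.$$

We use only these perturbations. Admitting more of them, as in [1], can only make a reformulation harder to find.

**Assumption 3.1** *The functions $F$ and $G$ are measurable in $\xi$ and smooth in $x$ on a ball around $\overline x$. On this ball, they and each of their derivatives are dominated by $P$-integrable functions.*

**Assumption 3.2** *The point $\overline x$ is a local minimizer of (1.1) at which all $p$ constraints are active and LICQ holds. For the KKT pair $\overline y=(\overline x,\overline\lambda)$, the matrix $\nabla^2_{xx}L(P,\overline y)$ is positive definite on $\{u:\nabla_xg_i(\overline x,P)^Tu=0\text{ whenever }\overline\lambda_i>0\}$.*

Inactive constraints play no role locally and can be deleted. By [2, Theorems 2.1 and 4.1], for small $\delta$ and $Q\in\mathcal U(P,\delta)$, a fixed neighbourhood of $\overline y$ contains exactly one KKT pair $y(Q)=(x(Q),\lambda(Q))$. It depends continuously on $Q$.

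Each lower bound uses one of the next two assumptions, in which $k\ge2$.

**Assumption 3.3** *The mapping $v\mapsto g(\overline x,v)$ from $\mathcal D$ to $\Re^p$ is onto. The mapping $v\mapsto(\partial_x^\alpha f(\overline x,v))_{1\le|\alpha|\le k}$ is onto when restricted to those $v\in\mathcal D$ for which $g(\cdot,v)\equiv0$.*

**Assumption 3.4** *The following functions of $\xi$ are linearly independent in $L^1(P)$:*

$$1,\qquad\partial_x^\alpha\big(F+\langle\overline\lambda,G\rangle\big)(\overline x,\xi)\ \ (1\le|\alpha|\le k),\qquad\partial_x^\beta G_i(\overline x,\xi)\ \ (|\beta|\le k-1,\ 1\le i\le p).$$

**Definition 3.5** *A reformulation with $m$ variables consists of $Z\subset\Re^m$, $S:Z\times\Xi\to\Re$ and $\psi:Z\to\Re^n$ such that, for some $\delta>0$ and all $Q\in\mathcal U(P,\delta)$:*

*(i) the objective of (1.2) is finite and continuous on $Z$;*

*(ii) (1.2) has a minimizer $z(Q)$ that can be chosen continuously in $Q$;*

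*(iii) $\psi(z)=x(Q)$ for every minimizer $z$ of (1.2).*

*The reformulation is called Lipschitz if (i) and (ii) hold with Lipschitz continuity.*

If $P$ consists of $N$ atoms, a Lipschitz reformulation with $m=N-1$ always exists. Let $I(\xi)$ list the indicators of $N-1$ atoms, and take $S=\|z-I(\xi)\|^2$ on the unit cube. The minimizer then determines $Q$. Composing this loss with a space-filling curve gives $m=1$ and violates only the continuity in (ii). Thus that requirement cannot be dropped.

If $p=0$, we may take $S=F$ on a small ball. If $n=p=1$ and $\overline\lambda>0$, we may take $S=\pm\int_{\overline x}^zG(t,\xi)\,\mathrm dt$ on a small interval. From now on $n\ge2$ and $p\ge1$.

Suppose that a reformulation is given. Case A will mean that Assumptions 3.1–3.3 hold, and case B that Assumptions 3.1, 3.2 and 3.4 hold. We restrict attention to a family $Q_q:=P+\sum_{i=1}^dq_iv^i$ with $v^i\in\mathcal D$. For $v\in\Re^d$ write $L_v:=L(\sum_iv_iv^i,\cdot)$, and define $f_v$ and $g_v$ likewise.

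- In case A, choose $v^1,\dots,v^p$ so that the vectors $g(\overline x,v^i)$ form a basis of $\Re^p$. Choose the remaining $v^i$ with $g(\cdot,v^i)\equiv0$, so that the second mapping in Assumption 3.3 sends them to a basis. Put $K_0:=\{0\}\times\Re^{d-p}$ and $w:=x$. Let $\mathcal A_j$ be the space of forms of degree $j$ in $x$.
- In case B, choose the $v^i$ dual to the nonconstant functions in Assumption 3.4. Put $K_0:=\Re^d$ and $w:=y$. Let $\mathcal A_j$ be the space of forms of degree $j$ in $(x,\lambda)$ that are affine in $\lambda$.

In both cases, $L_v$ is a function of $w$ for $v\in K_0$. At each $w$ near its reference value, the Taylor terms of $L_v$ of degrees $1,\dots,k$ define an isomorphism $K_0\to\mathcal A_1\oplus\dots\oplus\mathcal A_k$. Hence the subspaces

$$K_j(w):=\{v\in K_0:\partial^\alpha L_v(w)=0\text{ for }1\le|\alpha|\le j\},\qquad1\le j\le k,$$

depend smoothly on $w$, and $K_{j-1}/K_j\cong\mathcal A_j$.

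The mapping $v\mapsto\nabla_yL_v(y)$ is onto $\Re^{n+p}$ for $y$ near $\overline y$. So for small $\epsilon>0$ there is $q_*=O(\epsilon)$ whose KKT pair is $(\overline x,\overline\lambda+(\epsilon,\dots,\epsilon))$. Let $\Omega$ be a small closed ball around $q_*$, and abbreviate $y(Q_q)$ to $y(q)$. Near $\Omega$ all multipliers are positive, so $\nabla_yL(Q_q,y(q))=0$. By Assumption 3.2, $J(q):=\nabla^2_{yy}L(Q_q,y(q))$ is nonsingular. Thus $y$ and $x$ are smooth submersions, with

$$Dy(q)v=-J(q)^{-1}\nabla_yL_v(y(q)).\tag{3.1}$$

If $v\in K_1(w(q))$, then $y(q)$ is also a KKT pair for $Q_{q+v}$. By uniqueness,

$$y\text{ is constant on }\Omega\cap\big(q+K_1(w(q))\big).\tag{3.2}$$

The objective of (1.2) at $Q_q$ has the form $\alpha(z)-\langle\beta(z),q\rangle$, with $\alpha$ and $\beta$ continuous. The negative of its optimal value,

$$\phi(q):=\max_{z\in Z}\{\langle\beta(z),q\rangle-\alpha(z)\},$$

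is convex and has the continuous subgradient selection $s(q)=\beta(z(Q_q))$. Hence $\phi$ is $C^1$. For a Lipschitz reformulation, $s$ is Lipschitz continuous.

If $s(q')=s(q)$, then $\phi(q')=\phi(q)+\langle s(q),q'-q\rangle$, so $z(Q_q)$ is also optimal at $q'$. By Definition 3.5(iii), $x$ is constant on the faces of $\phi$.

We apply Section 2 with the fields $\Re^d$, $K_0$ and $K_j(w(q))$. In case B we add the field

$$K^\circ(q):=\{v\in K_1(y(q)):Dg_v(x(q))=0\}.$$

**Proposition 3.6** *In case A or B, let $q_0$ be regular. For $2\le j\le k$, let $\mathcal P_j\subset\mathcal A_j$ consist of the Taylor terms of degree $j$ of $L_v$ at $w_0=w(q_0)$, where $v\in\mathcal N(q_0)\cap K_{j-1}(w_0)$. Then:*

*(i) $m\ge n+\sum_{j=2}^k(\dim\mathcal A_j-\dim\mathcal P_j)$;*

*(ii) a homogeneous second-order differential operator with constant coefficients that annihilates $\mathcal P_2$ annihilates every $\mathcal P_j$.*

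**Proof** Write $\mathcal N=\mathcal N(q_0)$ and $K_j=K_j(w_0)$. Both $\mathcal N$ and $K_1$ lie in $\ker Dx(q_0)$, which has codimension $n$. Lemma 2.1(ii) gives

$$m\ge d-\dim\mathcal N\ge n+\dim K_1-\dim(\mathcal N\cap K_1).$$

Since $K_k=\{0\}$, the last two dimensions are $\sum_{j=2}^k\dim\mathcal A_j$ and $\sum_{j=2}^k\dim\mathcal P_j$. This proves (i).

Let $3\le j\le k$ and let $\pi\in\mathcal P_j$ come from $v$. Extend $v$ to a smooth section of $K_{j-1}(\cdot)$, and put $v':=\partial_ev(w_0)$. Differentiating the equations that define $K_{j-1}(\cdot)$ gives

$$\partial^\alpha L_{v'}(w_0)=-\partial^\alpha\partial_eL_v(w_0),\qquad1\le|\alpha|\le j-1.$$

So $v'\in K_{j-2}$, and the same computation applies to every section. The Taylor term of $L_{v'}$ of degree $j-1$ is $-\partial_e\pi$.

By (3.2), Proposition 2.3 applies with $K=K_{j-1}(\cdot)$ and $K'=K_{j-2}$. It gives $v'\in\mathcal N+K_{j-1}$, so $\partial_e\pi\in\mathcal P_{j-1}$. By induction, all derivatives of $\pi$ of order $j-2$ lie in $\mathcal P_2$. If an operator $\mathcal L$ as in (ii) annihilates $\mathcal P_2$, then $\mathcal L\pi$ is a form of degree $j-2$ whose derivatives of that order vanish. Hence $\mathcal L\pi=0$. $\square$

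We can now prove the first main result.

**Theorem 3.7** *Let $1\le p<n$ and $k\ge2$, and put*

$$m^*:=n+\binom{n+k}{k}-\binom{p+k}{k}-\binom{n-p+k}{k}+1.$$

*(i) Under Assumptions 3.1–3.3, every reformulation has at least $m^*$ variables.*

*(ii) Some program satisfying these assumptions has a Lipschitz reformulation with exactly $m^*$ variables.*

**Proof** Split $x=(x',x'')\in\Re^p\times\Re^{n-p}$, and call a monomial *mixed* if it involves both blocks. There are $m^*-n$ mixed monomials of degree at most $k$.

(i) Let $\theta$ denote the first $p$ coordinates of $q$. For $x$ near $\overline x$, the equation $g(x,Q_q)=0$ is equivalent to $\theta=\Theta(x)$ for a smooth submersion $\Theta$. The space $T(x):=\ker D\Theta(x)$ is the tangent space of the constraints. Let $t_1(x),\dots,t_{n-p}(x)$ be a smooth basis of it. For $v\in K_0$ and subspaces $\mathcal V\subset K_0$, define

$$\kappa_{v,h}(x):=\langle\nabla f_v(x),t_h(x)\rangle,\qquad E(\mathcal V,x):=\bigcap_{v\in\mathcal V,\ 1\le h\le n-p}\ker D\kappa_{v,h}(x).$$

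Write $\mathcal N_0(q):=\mathcal N(q)\cap K_0$ and $E(q):=E(\mathcal N_0(q),x(q))$. If $q$ is regular, a small step along $v\in\mathcal N_0(q)$ changes neither the solution nor the constraints. The KKT conditions therefore give

$$\kappa_{v,h}(x(q))=0\qquad\text{for all }v\in\mathcal N_0(q)\text{ and all }h.\tag{3.3}$$

We claim that $E(q)+T(x(q))=\Re^n$ at some regular point.

Take $\mathcal R$ from Proposition 2.4 with $K=K_0$. Choose $q_0\in\mathcal R$ at which $\dim E(q)$ takes its least value $d_E$ on $\mathcal R$, and put $\mathcal V:=\mathcal N_0(q_0)$. Select $n-d_E$ of the functions $\kappa_{v,h}$, $v\in\mathcal V$, with independent differentials at $x(q_0)$. Near $x(q_0)$ their common zero set is a smooth manifold $Y$ of dimension $d_E$.

By Sard's theorem, there is $c$ arbitrarily near $q_0$ whose component $\theta$ is not a critical value of $\Theta|_Y$. Put $\hat x:=x(\hat q(c))$, so that $\Theta(\hat x)=\theta$. Choose regular points $q_i\to\hat q(c)$. For large $i$ they lie in $\mathcal R$, and $\mathcal N_0(q_i)\to\mathcal V$. Passing to the limit in (3.3) shows that $\hat x\in Y$. By the choice of $\theta$,

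$$T_{\hat x}Y+T(\hat x)=\Re^n.$$

The spaces $E(q_i)$ have dimension at least $d_E$. All their limit vectors lie in $E(\mathcal V,\hat x)\subset T_{\hat x}Y$. Hence $E(q_i)\to T_{\hat x}Y$, and the claim holds at $q_i$ for large $i$.

Fix such a point $q$, and choose a complement $E'\subset E(q)$ of $T:=T(x(q))$. For $v\in\mathcal N(q)\cap K_1(x(q))$ we have $\nabla f_v(x(q))=0$. Therefore, at $x(q)$,

$$\langle\nabla^2f_v\,e,t_h\rangle=D\kappa_{v,h}\,e=0\qquad(e\in E').$$

Thus $\partial_e\partial_t$ annihilates $\mathcal P_2$ for all $e\in E'$ and $t\in T$. By Proposition 3.6(ii), no element of any $\mathcal P_j$ contains a monomial that is mixed with respect to $\Re^n=E'\oplus T$. Proposition 3.6(i) gives $m\ge m^*$.

(ii) Let $\xi=(b,(c_\alpha)_{1\le|\alpha|\le k})$ with $b\in\Re^p$, and put

$$F(x,\xi):=\sum_\alpha c_\alpha x^\alpha,\qquad G(x,\xi):=b-x'.$$

Let $P$ be uniform on a box, centred so that $\mathbb E_Pb=0$ and $f(x,P)=x_1+\dots+x_p+\|x''\|^2$. Assumptions 3.1–3.3 hold with $\overline x=0$ and $\overline\lambda=(1,\dots,1)$. For $Q$ near $P$ we have $x'(Q)=\mathbb E_Qb$, and $x''(Q)$ is the unique minimizer of $u\mapsto f((\mathbb E_Qb,u),Q)$ on $\mathbf B$.

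Let $\gamma$ consist of $b$ and the coefficients of the mixed monomials. Let $r(\gamma,u)$ be the mixed part of $F((b,u),\xi)$. For $z=(\zeta,u)\in Z:=\mathbf B\times\mathbf B\subset\Re^{m^*}$, define

$$S(z,\xi):=F((0,u),\xi)+r(\zeta,u)+\langle\nabla_\zeta r(\zeta,u),\gamma-\zeta\rangle+M_0\|\gamma-\zeta\|^2.$$

For $Q$ near $P$, the mean $\gamma_Q:=\mathbb E_Q\gamma$ lies in $\mathbf B$. For large $M_0$, Taylor's formula gives

$$\mathbb E_QS(z,\xi)\ge f((0,u),Q)+r(\gamma_Q,u)+\|\gamma_Q-\zeta\|^2+M_0\mathbb E_Q\|\gamma-\gamma_Q\|^2,$$

with equality at $\zeta=\gamma_Q$. The sum of the first two terms on the right differs from $f((\mathbb E_Qb,u),Q)$ by a quantity independent of $u$. So the unique minimizer is $(\gamma_Q,x''(Q))$. It is Lipschitz continuous in $Q$, and $x(Q)$ is among its coordinates. $\square$

Since $m^*\to\infty$ as $k\to\infty$, one linear expectation constraint can make elimination impossible.

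**Example 3.8** Let $n\ge2$, and let $P$ be uniform on a box that has nonzero centre and contains $0$ in its interior. Consider the strictly convex portfolio problem

$$\min_x\ \mathbb E_P\exp(-\langle x,\xi\rangle)\quad\text{s.t.}\quad\mathbb E_P\langle x,\xi\rangle\ge r_0,$$

where $r_0>0$ is large enough for the constraint to be active. Then $\overline x\ne0$, so the functions $1$, $\xi_i$ and $\xi^\alpha\exp(-\langle\overline x,\xi\rangle)$ are linearly independent. Assumptions 3.1–3.3 hold for every $k$. Hence there is no reformulation with finitely many variables.

For generic data on finitely many scenarios, every perturbation changes the constraints, and Assumption 3.3 fails. The second main result covers this situation.

**Theorem 3.9** *Let Assumptions 3.1, 3.2 and 3.4 hold, with $n\ge2$, $p\ge1$ and $k\ge2$. Consider a reformulation with $m$ variables.*

*(i) If $p=n$, then $m\ge n+\binom{n+k-2}{n}$.*

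*(ii) If $p<n$, then $m\ge n+\binom{n+k-2}{n}+(p-1)\binom{n+k-3}{n}$.*

*(iii) If $p<n$ and the reformulation is Lipschitz, then $m\ge n+\binom{n+k-2}{n}+p\binom{n+k-3}{n}$.*

**Proof** Fix a regular point $q_0$. We identify an element of $\mathcal A_2$ with the pair $(H,C)$ in its Hessian $\begin{bmatrix}H&C^T\\C&0\end{bmatrix}$.

We first count what one linear relation on $\mathcal P_2$ yields. A nonzero linear functional on $\mathcal A_2$ is an operator

$$\mathcal L=\mathcal L_0(\partial_x)+\sum_{h=1}^p\mathcal L_h(\partial_x)\partial_{\lambda_h},$$

with $\mathcal L_0$ of order two and the other $\mathcal L_h$ of order one. It acts on $\mathcal A_j$ by

$$\mathcal L\Big(\pi_0+\sum_h\lambda_h\pi_h\Big)=\mathcal L_0\pi_0+\sum_h\mathcal L_h\pi_h+\sum_h\lambda_h\mathcal L_0\pi_h.$$

A nonzero homogeneous operator in $\partial_x$ is onto between the corresponding spaces of forms, because its adjoint is multiplication by a nonzero polynomial. So $\mathcal L\mathcal A_j$ contains all forms of degree $j-2$ in $x$, and it equals $\mathcal A_{j-2}$ if $\mathcal L_0\ne0$. Summing over $j$ in Proposition 3.6, we obtain:

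(a) if $\mathcal P_2\ne\mathcal A_2$, then the inequality in (i) holds;

(b) if $\mathcal P_2$ omits some pair $(H,0)$, then the inequality in (iii) holds.

Next take points $q_i\to q_0$ and matrices $R$ from Proposition 2.5. We suppress the index $i$ on matrices evaluated at $q_i$. Put

$$B:=Dx(q_i)R,\qquad\Lambda:=D\lambda(q_i)R.$$

Since $R=\Pi\,Dx(q_i)^T\ne0$ with $\Pi\succeq0$, the matrix $B$ is symmetric and nonzero, and $\ker B=\ker R\subset\ker\Lambda$.

Let $[\Sigma\ \ W]$ be the first $n$ rows of $J(q_i)^{-1}$, and let $\nu:=D_xg(x(q_i),Q_{q_i})^T$. Then $\Sigma$ is symmetric, $\Sigma\nu=0$ and $W^T\nu=I_p$. For $v\in K_1(y(q_i))$, differentiating (3.1) gives

$$D^2y(q_i)[v,\cdot]=-J(q_i)^{-1}\nabla^2L_v(y(q_i))\,Dy(q_i).$$

Say that $(H,C)$ *occurs* at $q_i$ if it represents $\nabla^2L_v(y(q_i))$ for some $v\in\mathcal N(q_i)\cap K_1(y(q_i))$. These pairs form a linear space. By (2.4),

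$$X:=\Sigma(HB+C^T\Lambda)+WCB\quad\text{is symmetric whenever }(H,C)\text{ occurs.}\tag{3.4}$$

Let $p=n$. Then $\Sigma=0$ and $W$ is invertible. If $\mathcal P_2=\mathcal A_2$, continuity of $\mathcal E_{K_1}$ at $q_0$ shows that every pair occurs for large $i$. Then $WCB$ is symmetric for every $C$, which is impossible for $B\ne0$ and $n\ge2$. So (a) proves (i).

Let $p<n$. Then $\Sigma\ne0$, since $[\Sigma\ \ W]$ has rank $n$. By (b), we may assume that $\mathcal P_2$ contains every pair $(H,0)$. Continuity of $\mathcal E_{K^\circ}$ at $q_0$ shows that all these pairs occur for large $i$. By (3.4),

$$\Sigma HB\nu=BH\Sigma\nu=0\quad\text{for every symmetric }H,$$

and hence $B\nu=0$. For a Lipschitz reformulation, Proposition 2.5 allows $B\succ0$. This is a contradiction, and (iii) follows.

In general, $B\nu=0$ implies $\Lambda\nu=0$. For every occurring pair we then have

$$0=X\nu=X^T\nu=BC^T.$$

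Choose unit vectors $e_i\in\operatorname{ran}B$ and pass to a subsequence with $e_i\to e$. Each element of $\mathcal E_{K_1}(q_0)$ is a limit of elements of $\mathcal E_{K_1}(q_i)$. Hence $Ce=0$ for all $(H,C)\in\mathcal P_2$.

By Proposition 3.6(ii), the $p$ operators $\partial_e\partial_{\lambda_h}$ annihilate every $\mathcal P_j$. Together they map $\mathcal A_j$ onto the $p$-tuples of forms of degree $j-2$ in $x$. Proposition 3.6(i) gives $m\ge n+p\binom{n+k-2}{n}$, which implies (ii). $\square$

**Corollary 3.10** *Fix $1\le p<n$ and smooth functions $f(\cdot,P)$, $g(\cdot,P)$ satisfying Assumption 3.2. Let $P$ consist of $N$ atoms, and let $F$, $G$ be smooth integrands with these averages. Unless the Taylor coefficients of $F-f$ and $G-g$ at $\overline x$, up to an order depending on $N$, lie in a proper algebraic subset of their possible values,*

$$m\ge\frac{p}{p+1}N-O(N^{1-1/n})\quad\text{for every reformulation,}$$

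$$m\ge N-O(N^{1-1/n})\quad\text{for every Lipschitz reformulation.}$$

*The implied constants depend only on $n$ and $p$.*

**Proof** We may assume that $N$ is large. Let $k$ be the largest integer with $\binom{n+k}{n}+p\binom{n+k-1}{n}\le N$. After centring, the nonconstant functions in Assumption 3.4 are at most $N-1$ freely chosen vectors in a space of dimension $N-1$. They are independent outside a proper algebraic set. By maximality of $k$, both binomial coefficients in Theorem 3.9 equal $N/(p+1)+O(N^{1-1/n})$. $\square$

## 4. Conclusions

The solution path of (1.1) is described by $n+p$ conditions, but the cost of describing it by minimizing an expectation is not bounded in terms of $n$ and $p$. Under Assumptions 3.1–3.3 with $1\le p<n$, the least possible cost is exactly $m^*$. For generic data on $N$ scenarios with $1\le p<n$, a Lipschitz reformulation needs asymptotically as many variables as reconstructing the measure itself.

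Two gaps remain in the generic case. We have not determined whether the factor $p/(p+1)$ can be raised to $1$ for reformulations that are only continuous, or whether $N-m$ stays bounded for Lipschitz ones. All our bounds concern exact reformulations, and they do not address the cost of following the path to a prescribed accuracy.
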